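# A Short Proof that Finite Supermodular Games Are Quasi-Acyclic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman and Mezzetti proved that in a finite supermodular game with totally ordered strategy sets, strict best replies can lead from any profile to a pure Nash equilibrium. I prove this theorem, for any number of players and with ties allowed, from a single chain of inequalities. If dissatisfied players move to their smallest best replies, a maximal profile of a recurrent class must be an equilibrium. I also give a short proof of their companion theorem on two-player, strictly quasi-concave games on compact intervals with transversal best replies. That proof assumes smoothness and a strict second-order condition at equilibria, and an example shows that continuity alone is not enough.

## 1 Introduction

A player who tries an alternative now and then, and keeps it when it pays more, needs to know very little about the game he is in. In a finite game, a group of such players is sure to settle on an equilibrium provided some chain of profitable deviations leads from each profile to one. The main theorem of Friedman and Mezzetti [2, Theorem 3] says that finite supermodular games have such chains, and that the chains can be made of best replies.¹

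Their proof treats two players first. It then combines an induction on the number of players with repeated elimination of dominated strategies in nested restricted games. The simplest earlier proof I know has two stages: let players move up until none wishes to, and then let them move down. The second stage rests on showing that no wish to move up reappears along the way. This argument is associated with Kukushkin, Takahashi and Yamamori [4] and Kukushkin [3]. Neary [7, Theorem 1] has recently presented it for binary actions and unique best replies.²

The proof below does without the second stage. It picks a profile that is maximal in a recurrent class and shows that this very profile is an equilibrium, because a single step down from it could never be undone. The gain over the original proof is large. The gain over the two-stage proof is modest, since that proof is already short.

Friedman and Mezzetti [2, Theorem 4] also treat two-player, quasi-concave games. I replace their planar construction by two inequalities, under the second-order regularity that their argument uses but their statement omits.

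Section 2 gives the definitions. Section 3 contains the proofs, each followed by a comparison with earlier work. Section 4 concludes.

¹ Theorem numbers and statements from [2] refer to the 1999 working paper. I have not compared it with the journal version.

² The attribution of this method to [3] and [4] is from memory. The comparison in Section 3.1 is with the argument as written in [7]. Melliti, Regnault, Richard and Sené [5] prove a related reachability theorem for monotone Boolean networks.

## 2 The Model

A game $g=\langle N,A,\pi\rangle$ has players $N=\{1,\dots,n\}$, profiles $A=\prod_i A_i$, and payoffs $\pi_i:A\to\mathbb R$. Each $A_i$ is totally ordered. It is finite except in Section 3.2. The profile $(t,a_{-i})$ is $a$ with player $i$'s strategy replaced by $t$. I write $z\le x$ if $z_i\le x_i$ for all $i$, and $z<x$ if in addition $z\ne x$. Equilibrium always means pure strategy Nash equilibrium.

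**Definition 1** *A step from $a$ to $(t,a_{-i})$ is an* improvement *if $\pi_i(t,a_{-i})>\pi_i(a)$. It is a* strict best reply *if, in addition, $t$ maximizes $\pi_i(\cdot,a_{-i})$. A game has the* weak finite improvement property (weak FIP) *if every profile is joined to an equilibrium by a finite, possibly empty, sequence of improvements. It is* quasi-acyclic *if the same holds with strict best replies.*

Given any collection of permitted moves on a finite set, a *recurrent class* is a nonempty subset that no move leaves and within which every point can be reached from every other. Some recurrent class can be reached from any starting point. Indeed, among the reachable points take one, $c$, from which the fewest points can be reached, counting the point itself. The points reachable from $c$ form a recurrent class.

## 3 Convergence to Nash Equilibrium

Section 3.1 proves the main theorem. Section 3.2, which is independent of it, deals with quasi-concave games.

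### 3.1 Supermodular Games

**Definition 2** *A finite game is* supermodular *if, for every player $i$, all $s<t$ in $A_i$, and all profiles $z\le x$,*

$$\pi_i(t,z_{-i})-\pi_i(s,z_{-i})\le\pi_i(t,x_{-i})-\pi_i(s,x_{-i}).$$

This is the definition used in [2]. The idea of the proof is that nobody can move up from the top of a recurrent class. If somebody moved down, the other players would have even less reason to move up, and play could not return.

**Theorem 1** *Every finite supermodular game is quasi-acyclic. In particular, it has the weak FIP.*

**Proof.** Let $b_i(x)$ be player $i$'s smallest best reply to $x_{-i}$, and let $b=(b_1,\dots,b_n)$. In a *move* from $x$, one player $i$ who is not playing a best reply switches to $b_i(x)$. Moves are strict best replies, and a profile that admits no move is an equilibrium. From any profile, moves lead to a recurrent class $C$. Let $x$ be a maximal element of $C$. It suffices to show that $x$ admits no move.

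We have $b(x)\le x$, since a player with $x_i<b_i(x)$ could move to a higher profile in $C$. So if there is a move from $x$ to $y$, then $b(x)\le y<x$. By recurrence, a sequence of moves leads from $y$ back to $x$. The first of them to leave the set $\{z:z\le y\}$ starts at some $z\le y$ and takes some player $i$ to $t=b_i(z)>y_i$. Put $s=b_i(x)$, so that $s\le y_i<t$. Then

$$0<\pi_i(t,z_{-i})-\pi_i(s,z_{-i})\le\pi_i(t,x_{-i})-\pi_i(s,x_{-i})\le0. \tag{1}$$

The first inequality holds because $t$ is the smallest best reply to $z_{-i}$. The second is supermodularity, as $z\le x$. The third holds because $s$ is a best reply to $x_{-i}$. This is a contradiction. ■

The proof uses supermodularity only to infer that a strict preference for $t$ over $s<t$ at $z$ persists at $x\ge z$. It therefore also covers finite games with totally ordered strategies that satisfy the ordinal single crossing condition of Milgrom and Shannon [6].

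In the *better-reply dynamics* of [2], a randomly chosen player samples another strategy uniformly in each period and adopts it if and only if the change is an improvement.

**Corollary 2** *In a finite supermodular game, the better-reply dynamics reaches an equilibrium with probability one, from any initial profile, and stays there.*

**Proof.** Equilibria are absorbing, and every improvement has positive probability. By Theorem 1 and finiteness, there are $T$ and $\varepsilon>0$ such that from any profile an equilibrium is reached within $T$ periods with probability at least $\varepsilon$. The probability of avoiding all equilibria for $kT$ periods is then at most $(1-\varepsilon)^k$. ■

The ingredients of Theorem 1 are classical. Inequality (1) is the monotonicity argument of Topkis [9]. That an increasing map $b$ with $b(y)\le y$ preserves the set below $y$ is the observation behind Tarski's theorem [8]. Recurrent classes of best replies are familiar from Young [10]. Passing to a profile from which nobody can move up is also the first stage of the two-stage proof.

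The saving comes after that point. The two-stage proof shows that having no upward move is inherited from one profile to the next, with one argument for the mover and one for the other players. It then carries this property by induction along a descending path to an equilibrium. The proof above needs the property at the single profile $x$, makes no case distinction, and constructs no descending path. Its only added ingredient is the existence of a recurrent class.

The earlier work does give more in other directions. The two-stage construction bounds the length of the path, and [4] also treats multidimensional strategies. Neither is part of the theorem in [2], and neither is claimed here.

### 3.2 Quasi-Concave Games

Now let $n=2$, and write $j$ for the opponent of $i$. Call a game *quasi-concave* if each $A_i$ is a compact interval and each $\pi_i$ is continuous on $A$ and strictly quasi-concave in $a_i$. The best reply $B_i(a_j)$ is then unique and continuous in $a_j$.

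**Definition 3** *A quasi-concave game is* regular *if the following hold at each equilibrium $e$.*

*(i) The graphs of $B_1$ and $B_2$ are not tangent at $e$. That is, $e$ cannot be approached along both graphs from the same limiting direction.*

*(ii) Payoffs are twice continuously differentiable near $e$, and $\partial^2\pi_i/\partial a_i^2(e)<0$ whenever $\partial\pi_i/\partial a_i(e)=0$.*

Friedman and Mezzetti assume transversality, which gives (i). They do not state (ii), but their proof approximates isoprofit curves by symmetric parabolas, and (ii) is what justifies this. The example after the theorem shows that (ii) cannot be dropped.

The two parts of the proof follow theirs. Best replies bring play close to an equilibrium, and there a player can overshoot his best reply by almost as much as he started away from it. The new step is to apply this overshooting to the two extreme directions from which the equilibrium can be approached.

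**Theorem 3** *Every regular, two-player, quasi-concave game has the weak FIP.*

**Proof.** Let $R$ be the set of profiles reachable by improvements from a given profile $a^0$, including $a^0$. Suppose that $R$ contains no equilibrium.

Let $e$ be any equilibrium. No $a\in R$ has $a_i=e_i$, since player $j$'s best reply would then give $e\in R$. Nor can an improvement from a point of $R$ carry player $i$ across $e_i$, since by strict quasi-concavity stopping at $e_i$ would also be an improvement. Hence

$$a_i-e_i\ \text{ is nonzero and has the same sign for all } a\in R. \tag{2}$$

*Part (i).* Put $x_0=a_1^0$, $y_k=B_2(x_k)$ and $x_{k+1}=B_1(y_k)$. Both $(x_k,y_k)$ and $(x_{k+1},y_k)$ lie in $R$. The fixed points of $\varphi=B_1\circ B_2$ are the first coordinates of equilibria. By (2), none lies in the closed interval between $x_k$ and $x_{k+1}=\varphi(x_k)$, so $\varphi(x)-x$ has the same sign at both ends. Thus $(x_k)$ is monotone, and by continuity $(x_k,y_k)$ converges to an equilibrium $e$.

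Translate the axes, and reverse them if necessary, so that $e=0$ and all profiles in $R$ have positive coordinates. This is possible by (2). Then $x_k$ decreases to $0$.

*Part (ii).* As $a\to0$ in $R$, the best reply $B_i(a_j)$ is positive and tends to $0$, so it is eventually interior to $A_i$. The first-order condition holds there, and hence in the limit at $0$. By regularity there are constants $c_i>0$ and $\beta_i$ such that, for nonnegative $a$ near $0$,

$$\frac{\partial\pi_i}{\partial a_i}(a)=c_i(\beta_ia_j-a_i)+o(a_1+a_2). \tag{3}$$

Setting $a_i=B_i(a_j)$ in (3) gives $B_i(a_j)/a_j\to\beta_i$ as $a\to0$ in $R$. Therefore $x_{k+1}/x_k\to\beta_1\beta_2$, and so $\beta_1\beta_2\le1$. If equality held, the points $(x_k,y_k)$ and $(x_{k+1},y_k)$ would approach $0$ along the two graphs from the same direction $(1,\beta_2)$. Hence $\beta_1\beta_2<1$.

Integrating (3) gives, uniformly for $0\le t<a_1$,

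$$\pi_1(t,a_2)-\pi_1(a)=\tfrac12c_1(a_1-t)\,\big[a_1+t-2\beta_1a_2+o(a_1+a_2)\big]. \tag{4}$$

Let $p$ and $q$, in $[0,\infty]$, be the lower and upper limits of $a_1/a_2$ as $a\to0$ in $R$. Since player 1 can always switch to his best reply, $p\le\beta_1$. I claim that $p+q\le2\beta_1$.

Suppose not. Then $q>p$, and we can choose $r$ with $r+q>2\beta_1$, taking $0<r<p$ if $p>0$ and $r=0$ if $p=0$. Let $a\to0$ in $R$ with $a_1/a_2\to q$, and put $t=ra_2$. Eventually $t<a_1$. The bracket in (4), divided by $a_1+a_2$, tends to $(q+r-2\beta_1)/(q+1)>0$, read as $1$ if $q=\infty$. So eventually $(ra_2,a_2)\in R$. This contradicts the definition of $p$ if $r>0$, and contradicts (2) if $r=0$. The claim follows.

The lower and upper limits of $a_2/a_1$ are $1/q$ and $1/p$, so the same argument for player 2 gives $1/p+1/q\le2\beta_2$. In particular $p$ and $q$ are positive and finite, and

$$4\le(p+q)\Big(\frac1p+\frac1q\Big)\le4\beta_1\beta_2<4,$$

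a contradiction. ■

To see that continuity and transversality do not suffice, let $A_i=[-1,1]$ and

$$\pi_i(a)=\min\{4a_i-2a_j,\ 2a_j-a_i\}.$$

This game is quasi-concave. Its best replies $B_i(a_j)=4a_j/5$ cross transversally at the unique equilibrium $(0,0)$. Each player's payoff is positive exactly on the set

$$K=\{a\in A:\ a_2/2<a_1<2a_2\}.$$

An improvement from a point of $K$ leaves the mover with a positive payoff, so it ends in $K$. Since $K$ contains $(1,1)$ but not $(0,0)$, the weak FIP fails. Thus Theorem 4 of [2] is false if its hypotheses are read literally.

Smoothness without the second-order condition does not help. Write $w_i=a_i-4a_j/5$ and $d_i=\max\{w_i,-4w_i\}$, so that $\pi_i=6a_j/5-d_i$. The payoffs $-\exp(-1/d_i)$, set equal to $0$ when $d_i=0$, are infinitely differentiable and generate exactly the same improvements.

Theorem 3 concerns the existence of a path. Convergence of random sampling on a continuum of strategies is a separate question, studied by Dindoš and Mezzetti [1].

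## 4 Conclusions

The theorem of Friedman and Mezzetti on finite supermodular games follows, at full strength, from one use of increasing differences at the top of a recurrent class. No dominance argument, induction on players, or second stage of adjustment is required. Their theorem on two-player, quasi-concave games with transversal best replies also has a short proof once second-order regularity at equilibria is assumed, and it can fail without that assumption.
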